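# Extinction threshold of time series generated by a confused perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous perceptron with $N$ inputs that learns the opposite of its own output falls silent if the product $\gamma$ of learning rate and amplification is small. For the error function, mean-field theory puts the threshold at $5.785$. We show that, if all initial conditions are admitted, the threshold tends to $\gamma_*=\min_{u>0}2u/\mathrm{erf}^3(u)\doteq3.179$ as $N\to\infty$. Below $\gamma_*$ every orbit dies out. Above it, for large $N$, there are cycles with perfect autocorrelation; for general $N$ this uses a recent theorem on ultraflat polynomials. At $\gamma=5.7$ such cycles attract an open set of initial conditions for every odd prime power $N$ between $10^{17}$ and $10^{42}$. For large odd prime powers we also construct cycles of length $2N+2$ of the binary perceptron. They give the sharp threshold $2$ for survival on open sets when the transfer function is clipped linear.

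---

A predictor that is trained on the opposite of its own forecast is always wrong if it has to answer $\pm1$ [2]. With a real-valued output it has a way out: it can fall silent. Metzler, Kinzel, Ein-Dor and Kanter [1] found that a continuous perceptron does so unless a control parameter $\gamma$ is large enough, and they calculated the critical value $\gamma_c\doteq5.785$ by treating the patterns as random. We ask how small $\gamma$ can be if the initial condition may be chosen freely.

The input of the perceptron is the window $\mathbf x^t=(S_{t-1},\dots,S_{t-N})$ of its past outputs. With weights $\mathbf W$ measured in units of $\eta/N$, where $\eta$ is the learning rate, the dynamics on $\mathbb R^{2N}$ is

$$S_t=f(u_t),\qquad u_t=-\mu\,\mathbf W^t\cdot\mathbf x^t,\qquad \mathbf W^{t+1}=\mathbf W^t+S_t\mathbf x^t,\tag{1}$$

with $\mu=\gamma/N$. For $f=\mathrm{sign}$ this is the Confused Bit Generator (CBG) of [1], and for $f=\mathrm{erf}$ it is the Confused Sequence Generator (CSG).

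Let $\gamma_N$ be the infimum of those $\gamma$ for which some orbit of the CSG has $S_t\not\to0$. Our main result is

$$\gamma_N\ge\gamma_*\ \text{ for all }N,\qquad \lim_{N\to\infty}\gamma_N=\gamma_*:=\min_{u>0}\frac{2u}{\mathrm{erf}^3(u)}\doteq3.179 .\tag{2}$$

The system was treated in [1,3] by mean-field theory and simulation, and we know of no earlier rigorous bound on $\gamma_N$. Section I introduces the sequences that we need and applies them to the CBG. Section II proves Eq. (2) and examines the stability of the surviving orbits.

## I. THE CONFUSED BIT GENERATOR

For fixed weights with one Fourier component, the cycles of a sequence-generating perceptron are known analytically [4]. With learning, the weights can return after $l$ steps only if the first $N$ autocorrelations, summed over these steps, vanish. A nonzero cycle therefore has $l\ge N+1$ for any $f$.

For the CBG with $N>3$, Ref. [1] derived $l>2N$ from the conjecture that no binary sequence longer than 4 has perfect autocorrelation. It also reported, by trial and error, slightly longer cycles with a single nonzero correlation. We construct such cycles for infinitely many $N$.

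### A. Perfect sequences and their weights

Put $n=N+1$. We call a real sequence *periodic* if $c_{t+n}=c_t$ and *antiperiodic* if $c_{t+n}=-c_t$. Sums over $t$ without limits run from $0$ to $N$. The Fourier transform $\hat c(\zeta)=\sum_tc_t\zeta^t$ is taken at the roots of $\zeta^n=1$ or $\zeta^n=-1$, respectively. It turns the convolution $(b*c)_t=\sum_{k=0}^Nb_kc_{t-k}$ into a product.

A nonzero sequence of either kind is *perfect* if $\sum_tc_tc_{t-j}=0$ for $1\le j\le N$. With $\nu=\sum_tc_t^2$, this means $|\hat c|^2=\nu$ at all roots. Equivalently, the $n$ shifts of $c$ are orthogonal, a property that makes such sequences good training signals for adaptive filters [5].

Let $c$ be perfect, write $\mathbf c^t=(c_{t-1},\dots,c_{t-N})$, and define

$$\psi_k=\frac12-\frac kn,\qquad Y^t_j=\sum_{k=1}^n\psi_k\,c_{t-k}\,c_{t-k-j}.\tag{3}$$

The vectors $c_t\mathbf c^t$ have period $n$ and sum to zero over a period. Subtracting consecutive values gives $\mathbf Y^{t+1}-\mathbf Y^t=c_t\mathbf c^t$, so $\mathbf Y^t$ obeys the learning rule.

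To calculate the field, we add and subtract the term $j=0$ in the scalar product. By orthogonality only $k=n$ survives in the completed sum, and

$$\mathbf Y^t\cdot\mathbf c^t=-c_t\Big(\frac\nu2+\rho_t\Big),\qquad \rho_t=\sum_{k=1}^n\psi_kc_{t-k}^2 .\tag{4}$$

The field thus opposes $c_t$ with a nearly constant factor.

### B. Conference sequences

Let $N$ be an odd prime power, $\alpha$ a generator of $\mathbb F_{N^2}^*$, and $\chi$ the quadratic character of $\mathbb F_N$. Let $\ell:\mathbb F_{N^2}\to\mathbb F_N$ be a linear form with kernel $\mathbb F_N$. The conference sequence [6] is

$$a_t=\chi(\ell(\alpha^t)).$$

Since $\alpha^n$ generates $\mathbb F_N^*$, it is antiperiodic. It vanishes at the multiples of $n$ and equals $\pm1$ elsewhere.

We use the following case of Katz's form of the Weil bound ([7], Theorem 2). For $\xi\in\mathbb F_{N^2}\setminus\mathbb F_N$, $y_0\in\mathbb F_N$ and any multiplicative character $\Psi$ of $\mathbb F_{N^2}$,

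$$\Big|\sum_{y\in\mathbb F_N}\chi(y-y_0)\Psi(y+\xi)\Big|\le2\sqrt N .$$

It implies

$$\Big|\sum_{k=0}^Na_k\,a_{t\pm k}\,\omega^k\Big|\le2\sqrt N\qquad(n\nmid t,\ \omega^n=1).\tag{5}$$

To see this, put $x=\alpha^k$ and $\omega^k=\Psi(x)$. The summand depends only on the line $\mathbb F_N^*x$. The lines with $\ell(x)\ne0$ are represented by $x=y+\xi$, where $\ell(\xi)=1$.

For the upper sign, $\ell(\alpha^tx)$ is a nonconstant affine function of $y$. For the lower sign, write $x^{-1}=x^N/x^{N+1}$ with $x^N=y+\xi^N$, and absorb the character $\chi(x^{N+1})$ into $\Psi$. In both cases the sum takes Katz's form.

For the upper sign and $\omega=1$ the sum is $\pm\sum_y\chi(y-y_0)=0$. Hence $a$ is perfect, with $\nu=N$. Moreover, $\ell(x^N)=-\ell(x)$ gives $a_{-k}=\chi(-1)(-1)^ka_k$, so $|(a*a)_0|=1$. Together with Eq. (5),

$$|(a*a)_t|\le2\sqrt N\quad\text{for all }t.\tag{6}$$

Incomplete sums are handled by the Pólya–Vinogradov method, which works for any $n$. Let $[\cdot]$ denote an indicator. For $|\lambda|=1$ and $1\le m\le N$, expand on $0\le k\le N$:

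$$\lambda^k\,[1\le k\le m]=\sum_{\omega^n=1}q_\omega\omega^k,\qquad \sum_\omega|q_\omega|\le L:=3+\ln n.\tag{7}$$

The bound holds because $|q_\omega|\le\min(1,\pi/(n|\phi|))$, where $\phi\in[-\pi,\pi]$ is the argument of $\lambda/\omega$. These arguments are spaced by $2\pi/n$, so the sum is at most $2+\sum_{r\le n/2}1/r$. By averaging over $m$, the same bound holds for $(1-k/n)\lambda^k[k\ge1]$.

### C. Cycles

**Result 1.** *For every odd prime power $N\ge2\cdot10^4$, the CBG has a cycle of length $2N+2$ on which*

$$\Big|\mathbf W^t\cdot\mathbf x^t+\frac N2S_t\Big|\le(4L+2)\sqrt N\quad\text{for all }t.\tag{8}$$

We fill the zeros of $a$ with $+1$, so $S_t=a_t+d_t$ with $d_t=[\,n\mid t\,]$. This is a known almost perfect sequence of period $2n$ [8,9]. What has to be shown is that the perceptron generates it.

Take $\mathbf W^t=\mathbf Y^t+\mathbf V^t$, where $\mathbf Y$ is built from $a$, $\mathbf V^{t+n}=-\mathbf V^t$, and

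$$V^t_j=\tfrac12(a_{-j}-a_j)+a_j[\,j<t\,]\qquad(1\le t\le n).$$

Then $V_j^{t+1}-V_j^t=d_ta_{t-j}+a_td_{t-j}$. Since $d_td_{t-j}=0$ for $1\le j\le N$, the weights $\mathbf W^t$ obey the learning rule for $S$.

For $1\le t\le N$ we have $x_j^t=a_{t-j}+[\,j=t\,]$. The field consists of three parts:

- By Eq. (4), $\mathbf Y^t\cdot\mathbf a^t=-a_t(N/2+\rho_t)$, with $|\rho_t|=|\frac12+\psi_t|\le1$.
- Since $a$ is perfect, $\mathbf V^t\cdot\mathbf a^t=\sum_{1\le j<t}a_ja_{t-j}-\frac12(a*a)_t$. By Eqs. (5)–(7), its modulus is at most $(2L+1)\sqrt N$.
- The filled zero contributes $Y^t_t+V^t_t$. Here $|V_t^t|\le1$, and $Y^t_t=\sum_{k=1}^N(1-k/n)a_{t-k}a_{-k}$ has modulus at most $2L\sqrt N$.

For $t=n$ we have $S_n=1$, and the field is $-N/2+\frac12(a*a)_n$. The next $n$ steps are the same with $a$ replaced by $-a$.

This proves Eq. (8). Its right side is smaller than $N/2$ for $N\ge2\cdot10^4$, so $S_t=-\mathrm{sign}(\mathbf W^t\cdot\mathbf x^t)$ at every step. The length $2N+2$ is the smallest even number allowed by $l>2N$.

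## II. THE CONFUSED SEQUENCE GENERATOR

The mean-field solution of [1] balances the growth and decay of the weights for a Gaussian field $u$. In our notation it gives

$$\gamma_c=\min\ \frac{2\langle uf(u)\rangle}{\langle f(u)^2\rangle^2},$$

where the minimum runs over the variance. A field of constant modulus gives the much smaller value $\gamma_*$. We show that no orbit does better, and that perfect sequences attain this value in the limit.

In Secs. II A–D we take $f=\mathrm{erf}$ and $g=f^{-1}$. We put $\Phi(s)=2g(s)/s^3$, so that $\gamma_*=\min_{0<s<1}\Phi(s)$.

### A. Dynamics of the weights

**Result 2.** *For $\gamma<\gamma_*$, every $N$ and every initial condition, $\sum_{t\ge0}S_t^2<\infty$ and the weights converge.*

As in [1], we square the learning rule:

$$|\mathbf W^{t+1}|^2-|\mathbf W^t|^2=-\frac{2N}\gamma u_tS_t+\sum_{j=1}^NS_t^2S_{t-j}^2 .$$

No averaging is needed. We use $S_t^2S_{t-j}^2\le\frac12(S_t^4+S_{t-j}^4)$ and, from the definition of $\gamma_*$, $S_t^4\le2u_tS_t/\gamma_*$. Summing over $0\le t<T$ gives

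$$2N\Big(\frac1\gamma-\frac1{\gamma_*}\Big)\sum_{t=0}^{T-1}u_tS_t\le|\mathbf W^0|^2+\frac N2\sum_{j=1}^NS_{-j}^4 .$$

Since $u_tS_t\ge\frac{\sqrt\pi}2S_t^2$, the output is square summable. The learning steps are then absolutely summable.

### B. Cycles and the threshold

Let $c$ be perfect with $|c_t|<1$. If $c$ is the output of the CSG, the weights are $\mathbf W^t=\mathbf B+\mathbf Y^t$ with a constant vector $\mathbf B$. By Eq. (4), the remaining condition $u_t=g(c_t)$ reads

$$\sum_{j=1}^NB_jc_{t-j}=r_t:=c_t\Big(\frac\nu2+\rho_t\Big)-\frac{g(c_t)}\mu .\tag{9}$$

The $n$ shifts of $c$ form an orthogonal basis. Eq. (9) is therefore solvable exactly if $\sum_tr_tc_t=0$, and then $B_j=\nu^{-1}\sum_tr_tc_{t-j}$.

Since $\psi_{n-k}=-\psi_k$ and $\psi_n=-\frac12$, we have $\sum_tc_t^2\rho_t=-\frac12\sum_tc_t^4$. Thus $c$ is the output of a cycle if and only if

$$\gamma=\Gamma(c):=\frac{2N\sum_tc_t\,g(c_t)}{\nu^2-\sum_tc_t^4}.\tag{10}$$

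The denominator vanishes only if $c$ has one nonzero entry per period, and in that case there is no cycle. The cycle has length $n$ for periodic $c$ and $2n$ for antiperiodic $c$. Every nonzero cycle of the minimal length $n$ arises in this way.

**Result 3.**

*(a) If $N$ is an odd prime power, the CSG has a nonzero cycle for every $\gamma\ge\gamma_*N/(N-1)$.*

*(b) Let $0<s<1$ and $\gamma>\Phi(s)$. For all sufficiently large $N$ there is a cycle of length $N+1$ with mean square output $s^2$. Conversely, for any $N$, such a cycle requires $\gamma\ge\Phi(s)$.*

For (a), take $c=sa$. Eq. (10) gives $\Gamma(sa)=\Phi(s)N/(N-1)$, and $\Phi$ takes all values in $[\gamma_*,\infty)$. For instance, $3.179<\gamma_{401}<3.188$, at a size where the simulations of [1] (with $N=400$) follow the mean-field value.

For the converse in (b), note that $g$ has nonnegative Taylor coefficients, so $y\,g(y)$ is a convex function of $y^2$. Hence $\sum_tc_tg(c_t)\ge nsg(s)$. Also $\nu^2-\sum_tc_t^4\le nNs^4$, and therefore $\Gamma(c)\ge\Phi(s)$.

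Existence requires nearly binary perfect sequences of every large length. We obtain them from two theorems.

- *Ultraflat polynomials* (the preprint [10], Theorem 1.1). For every $\delta\in(0,1)$ and all large $n$ there are signs $\sigma_0,\dots,\sigma_{n-1}$ with $(1-\delta)\sqrt n\le|\sum_t\sigma_t\zeta^t|\le(1+\delta)\sqrt n$ for all $|\zeta|=1$.
- *Spencer's theorem* [11]. For a real matrix $A$ with $n$ rows, at most $n$ columns and entries in $[-1,1]$, some sign vector $\xi$ satisfies $\|A\xi\|_\infty\le6\sqrt n$.

The use of Spencer's theorem to choose the signs of a Fourier correction follows [12]. For $\zeta^n=1$ with $\mathrm{Im}\,\zeta>0$, put

$$\hat b(\zeta)=\hat\sigma(\zeta)+i\,\xi_\zeta\tau_\zeta\frac{\hat\sigma(\zeta)}{|\hat\sigma(\zeta)|},\qquad \tau_\zeta^2=(1+\delta)^2n-|\hat\sigma(\zeta)|^2\le4\delta n,$$

and $\hat b(\bar\zeta)=\overline{\hat b(\zeta)}$. At real $\zeta$, rescale $\hat\sigma$ to modulus $(1+\delta)\sqrt n$. Then $b$ is real and perfect for any signs $\xi_\zeta$. By Fourier inversion and Spencer's theorem, the signs can be chosen so that

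$$|b_t-\sigma_t|\le\frac2n\cdot2\sqrt{\delta n}\cdot6\sqrt n+\frac{4\delta}{\sqrt n}\le28\sqrt\delta .$$

Rescale $b$ to a sequence $c$ with $\nu=ns^2$. All $|c_t|$ tend uniformly to $s$ as $\delta\to0$. For small $\delta$ and large $n$ we thus have $|c_t|<1$ and $\Gamma(c)<\gamma$.

Now turn the phases of $\hat c$ at the nonreal roots continuously to zero, preserving conjugate symmetry. The sequence stays perfect with the same $\nu$, and at the end $c_0\ge(1-4/n)\sqrt\nu>1$. As $\max_t|c_t|$ first approaches $1$, $\Gamma$ diverges. Before that it passes through $\gamma$.

This proves (b). Results 2 and 3(b) together give Eq. (2). They also show that, for the shortest cycles, the mean-field curve $S^2(\gamma)$ of [1] is replaced by the whole region $\Phi(S)<\gamma$ as $N\to\infty$.

### C. Stability

Let $N$ be odd, and let $c$ be an antiperiodic perfect sequence with $|c_t|<1$ and $\Gamma(c)=\gamma$. Put $\kappa=\nu^{-3/2}\max_\zeta|\hat r(\zeta)|$.

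**Result 4.** *Suppose that*

$$\min_t\frac{g'(c_t)}{\mu\nu}>1+\Big(\frac52+\kappa\Big)L.\tag{11}$$

*Then the cycle belongs to an $n/2$-dimensional family of cycles at the same $\gamma$. Every orbit that starts close enough converges exponentially to a member of this family.*

We use an energy and small-gain argument of the kind known for adaptive filters [13]. Let $F$ be the map that performs $n$ steps and then reverses the sign of the window. The sign reversal is a symmetry of Eq. (1), and the cycle is a fixed point of $F$.

**Linearization.** Perturbations $e_t$ of the output and $\mathbf V^t$ of the weights obey

$$\frac{g'(c_t)}\mu e_t+\sum_{k=1}^NW^t_ke_{t-k}+\mathbf V^t\cdot\mathbf c^t=0,\qquad V^{t+1}_j=V^t_j+e_tc_{t-j}+c_te_{t-j}.$$

We replace $\mathbf V$ by $U^t_j=V^t_j+\sum_{k=1}^je_{t-k}c_{t-k+j}$. Its increment is $e_t(c_{t-j}+c_{t+j})$, that is,

$$\mathbf U^{t+1}=\mathbf U^t+2e_tP\mathbf c^t,\qquad (P\mathbf x)_j=\tfrac12(x_j-x_{n-j}).\tag{12}$$

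Here $P$ is an orthogonal projection of rank $n/2-1$.

The substitution adds $-\sum_{j=k}^N\phi_j$ to the coefficient of $e_{t-k}$, where $\phi_j=c_{t-j}c_{t-k+j}$. The sequence $\phi_j$ has period $n$ and satisfies $\phi_{k-j}=\phi_j$. Pair each $j\in\{1,\dots,n\}$ with $j'\equiv k-j$ in the same range. Then $\psi_j+\psi_{j'}=1-k/n-[\,j\ge k\,]$, which gives

$$-\sum_{j=k}^N\phi_j=2\sum_{j=1}^N\psi_j\phi_j-\Big(1-\frac kn\Big)\sum_{j=1}^n\phi_j .$$

The linearized equation becomes

$$\frac{g'(c_t)}\mu e_t+\sum_{k=1}^N\Big[K(t,t-k)-\Big(1-\frac kn\Big)H(t,t-k)\Big]e_{t-k}+\mathbf U^t\cdot\mathbf c^t=0,\tag{13}$$

with

$$K(t,v)=B_{t-v}+\sum_{j=1}^n\psi_jc_{t-j}c_{v-j}+2\sum_{j=1}^N\psi_jc_{t-j}c_{v+j},\qquad H(t,v)=\sum_{j=1}^nc_{t-j}c_{v+j}.$$

We have extended $B$ antiperiodically with $B_0=0$, so Eq. (9) says $B*c=r$.

Both kernels are antiperiodic in each argument. The $n\times n$ matrices $(c_{t-j})$ and $(c_{v+j})$ are $\sqrt\nu$ times orthogonal matrices, and $|\psi_j|\le\frac12$. Hence, as $n\times n$ matrices,

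$$\|K\|\le\big(\kappa+\tfrac32\big)\nu,\qquad\|H\|\le\nu.$$

**Eigenvalues.** By Eq. (12), the subspace $\mathbf U^0=P\mathbf U^0$ is invariant under the Jacobi matrix of $F$. It has codimension $n/2$, and the Jacobi matrix acts as the identity on the quotient.

Suppose that this subspace contains an eigenvector with eigenvalue $z$, $|z|\ge1$. Then $\mathbf U^n=z\mathbf U^0$, and $e_v=-z^{-1}e_{v+n}$ for $-N\le v<0$. For $0\le t\le N$, the middle term of Eq. (13) is therefore $M(z)\mathbf e$, where $\mathbf e=(e_0,\dots,e_N)$ and the matrix $M(z)$ is affine in $1/z$.

For $|z|=1$, write $e_t=\lambda^{-t}E_t$ with $\lambda^n=1/z$ and $E$ antiperiodic. Eq. (7) gives

$$\sum_{k=1}^NK(t,t-k)e_{t-k}=\lambda^{-t}\sum_\omega q_\omega\,\omega^t\sum_{v=0}^NK(t,v)\,\omega^{-v}E_v ,$$

an operator of norm at most $L\|K\|$. The term with $H$ is treated in the same way. Thus

$$\|M(z)\|\le\big(\tfrac52+\kappa\big)L\nu,$$

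and by convexity in $1/z$ this holds for all $|z|\ge1$.

The last term of Eq. (13) telescopes. By Eq. (12) and $\mathbf U^t=P\mathbf U^t$,

$$\mathrm{Re}\sum_t\bar e_t\,\mathbf U^t\cdot\mathbf c^t=\tfrac14(|z|^2-1)|\mathbf U^0|^2-\sum_t|e_t|^2|P\mathbf c^t|^2\ge-\nu|\mathbf e|^2 .$$

Multiply Eq. (13) by $\bar e_t$, sum over $t$ and take the real part. Condition (11) then forces $\mathbf e=0$. It follows that $\mathbf U^0\cdot\mathbf c^t=0$ for all $t$, so $\mathbf U^0=0$, a contradiction.

Hence the eigenvalue $1$ has algebraic multiplicity $n/2$, and all other eigenvalues lie strictly inside the unit circle.

**Neutral directions.** The antiperiodic perfect sequences are parametrized by $\nu$ and $n/2$ Fourier phases. Each one near $c$ gives a fixed point of $F$ at its own value of $\Gamma$.

If $d\Gamma$ vanished at $c$, differentiating this family would give $n/2+1$ eigenvectors with eigenvalue $1$. They would be independent, because the output is a smooth function of the state and $\gamma$. This is impossible, so the level set $\Gamma=\gamma$ yields an $n/2$-dimensional manifold of fixed points.

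Choose local coordinates $(y,w)$ in which this manifold is $w=0$. In a suitable norm, $F$ satisfies $|w'|\le\vartheta|w|$ with $\vartheta<1$, and $|y'-y|\le C|w|$. Nearby orbits therefore converge exponentially to points of the manifold.

### D. Attractors below the mean-field threshold

**Result 5.** *Let $\gamma\ge5.5$, and let $N$ be an odd prime power with*

$$100\,e^{\gamma^2}\le N\le\exp\Big(\frac{e^{\gamma^2/4}}{6\gamma}\Big).$$

*Then a nonempty open set of initial conditions converges to nonzero cycles of length $2N+2$.*

For $\gamma=5.7<\gamma_c$ this covers all odd prime powers between $10^{17}$ and $10^{42}$. For these sizes the zero solution is not the only attractor below $\gamma_c$, contrary to the description in [1].

**The sequence.** At the zeros of $a$ the transfer function is steep, so we first remove them. Define

$$\hat b=\hat a\,\exp\big[(\bar{\hat a}-\hat a)/N\big].$$

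The exponent is imaginary, with modulus at most $2/\sqrt N$. Hence $b$ is real and perfect with $\nu=N$, and $\hat b$ differs from $\hat a+1-\hat a^2/N$ by at most $2/\sqrt N$.

The transform $\hat a+1$ belongs to an antiperiodic sequence $\sigma$ of signs. By Eq. (6) and Parseval's identity, $\Delta=b-\sigma$ satisfies

$$|\Delta_t|\le4/\sqrt N,\qquad|\hat\Delta|\le1.01,\qquad\Big(\sum_t\Delta_t^2\Big)^{1/2}\le1.01.\tag{14}$$

**The amplitude.** Put $u=\gamma/2$, $p=1/f'(u)=\frac{\sqrt\pi}2e^{u^2}$ and $h=1/(53up)$. The assumptions give $p\ge600u$ and $\sqrt N\ge10p^2$.

For $|v-u|\le1/(50u)$ we have $|v^2-u^2|\le0.0401$. On the interval $J=[f(u)-h,f(u)+h]$ it follows that

$$0.96p\le g'\le1.05p,\qquad g\le1.003u,\qquad g''=2g\,g'^2\le2.3up^2 .$$

Since $1-f(u)\le1/(2up)$, we also have $J\subset(1-\theta,1)$ with $\theta=0.52/(up)$.

Take $c=sb$ with $|s-f(u)|\le h/2$. By Eq. (14), all $|c_t|$ are within $h/25$ of $s$, so they lie in $J$. If $\bar g$ is the mean of $g(|c_t|)$, Eq. (10) gives

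$$1-\theta\le\frac{\Gamma(c)}{2\bar g}\le1+5\theta,\qquad\text{where}\quad5\theta\le\frac1{230u^2}.$$

At the ends $s=f(u)\pm h/2$ we have $\pm(\bar g-u)\ge0.96p\cdot0.46h\ge1/(121u)$. Thus $\Gamma-\gamma$ changes sign, and we can fix $s$ with $\Gamma(sb)=\gamma$.

**The bound on $\kappa$.** We estimate the three parts of $r_t$ in Eq. (9), with $\nu=s^2N$.

- The part $\nu c_t/2$ contributes $1/2$.
- We have $\sum_k\psi_k=-\frac12$, $\sum_k\psi_k^2=n/12+1/(6n)$ and $|b_t^2-1|\le2.01|\Delta_t|$. The Cauchy–Schwarz inequality gives $|\rho_t|\le0.6s^2\sqrt N$. Since $\sum_t|c_t|\le\sqrt{n\nu}$, the part $c_t\rho_t$ contributes at most $0.61$.
- Taylor's formula gives $g(c_t)=g(s)\sigma_t+sg'(s)\Delta_t+R_t$ with $\sum_t|R_t|\le1.2up^2$. The transform of $g(c_t)$ is therefore at most $1.003u(\sqrt N+1)+1.07p+1.2up^2\le1.13u\sqrt N$ in modulus. After division by $\mu\nu^{3/2}=2us^3\sqrt N$, it contributes at most $0.57$.

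Hence $\kappa<2$. Put $Q=e^{\gamma^2/4}/\gamma\ge349$. The left side of Eq. (11) is at least $0.96p/\gamma\ge0.85Q$. Since $\ln N\le Q/6$, the right side is at most $15+0.75Q$. Result 4 therefore applies.

### E. A saturating transfer function

For the clipped linear function $f(u)=\max(-1,\min(1,u))$, open sets survive all the way down to the threshold.

**Result 6.** *For this $f$, every orbit dies out if $\gamma<2$. If $\gamma>2$, then for all sufficiently large odd prime powers $N$ a nonempty open set of initial conditions lands on nonzero cycles.*

The proof of Result 2 applies with $\gamma_*=2$, because $uf(u)\ge f(u)^2\ge f(u)^4$.

For $\gamma>2$, Eq. (8) shows that the orbit of Result 1 has $u_tS_t\ge\gamma\big(\frac12-(4L+2)/\sqrt N\big)>1$ when $N$ is large. It is thus a strictly saturated orbit of the clipped system. A small change of the initial state leaves all outputs unchanged. After $N$ steps it survives only as a small constant shift of the weights, so the perturbed orbit is again a cycle.

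## III. SUMMARY

We have determined the smallest amplification at which the CSG can sustain a signal for large $N$. It is $\gamma_*\doteq3.179$, about 55% of the mean-field value. The lower bound holds for every $N$ and every orbit. The upper bound comes from perfect sequences, which keep the field at nearly constant modulus. It is explicit for odd prime powers and relies on [10] for general $N$.

The same sequences give cycles of length $2N+2$ of the CBG for large odd prime powers, and the sharp threshold for survival on open sets for the clipped linear function.

For the error function we have proved attraction below $\gamma_c$ only in a finite range of very large prime powers. We have not decided whether attractors exist close to $\gamma_*$, or at fixed $\gamma$ for arbitrarily large $N$. Nor have we estimated the size of the basins, so $\gamma_c$ may well remain the relevant threshold for random initial conditions.

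## References

[1] R. Metzler, W. Kinzel, L. Ein-Dor and I. Kanter, *Generation of unpredictable time series by a neural network*, cond-mat/0011302.

[2] H. Zhu and W. Kinzel, Neural Computation **10**, 2219 (1998).

[3] R. Metzler, *Neural Networks, Game Theory and Time Series Generation*, dissertation, Würzburg (2002), cond-mat/0212486.

[4] M. Schröder and W. Kinzel, *Limit cycles of a perceptron*, cond-mat/9710010.

[5] C. Antweiler and M. Dörbecker, Ann. Télécommun. **49**, 386 (1994).

[6] P. Delsarte, J. M. Goethals and J. J. Seidel, Canad. J. Math. **23**, 816 (1971).

[7] N. M. Katz, *An estimate for character sums*, J. Amer. Math. Soc. **2**, 197 (1989).

[8] J. Wolfmann, IEEE Trans. Inform. Theory **38**, 1412 (1992).

[9] A. Pott and S. P. Bradley, IEEE Trans. Inform. Theory **41**, 301 (1995).

[10] OpenAI, *Ultraflat real Littlewood polynomials*, preprint (5 October 2026), github.com/openai/math.

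[11] J. Spencer, Trans. Amer. Math. Soc. **289**, 679 (1985).

[12] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba, Ann. of Math. **192**, 977 (2020).

[13] M. Rupp and A. H. Sayed, IEEE Trans. Neural Networks **8**, 612 (1997).
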